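# Black-Box Certification with Randomized Smoothing: An Elementary Proof of the Dual Bound and Its Tightness

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Ye, Gong, Zhu and Liu showed that the best black-box certificate for a smoothed classifier is the value of a one-dimensional dual problem, provided that one perturbation is worst for all multipliers. We give an elementary proof of their theorem. The optimal multiplier is written down as an infimum of ratios and verified by mixing two classifiers. No separation theorem, convex conjugate or Neyman–Pearson construction is used. We also reprove their theorems on the worst $\ell_1$, $\ell_2$ and $\ell_\infty$ perturbations, without derivatives, from the fact that two concentric intervals cannot overlap more when they are slid apart.

## 1 Introduction

Randomized smoothing certifies a classifier by averaging its output over random noise [1, 2]. In the black-box setting, only this average at the test point is known, so a certificate must hold for every classifier with the same average. Zhang et al. [3] treat this as an optimization problem over functions. Their main result, Theorem 1 of [3], gives a dual lower bound, evaluates it for $[0,1]$-valued classifiers, and shows that it is exact when there is a common worst perturbation. Their Theorems 2 and 3 find that perturbation for three families of noise.

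The proof of exactness in [3] separates two auxiliary convex sets by a hyperplane and then excludes a degenerate hyperplane. The worst perturbations are found by differentiating an integral and comparing its parts through a change of variables, with a second calculation for $\ell_1$. Both arguments can be replaced by a few lines.

**Our Contributions** We prove all three parts of the main theorem, with no compactness assumption. Strong duality rests on one inequality about a mixture of two classifiers. We then derive the three worst-perturbation results from one lemma about intervals, so that the proof of tightness is self-contained from beginning to end. The theorems are due to [3], and the two devices we use are classical and credited below. The contribution is the simpler derivation.

## 2 Related Works

**Tight Certificates** Cohen et al. [2] obtained the tight Gaussian certificate from the Neyman–Pearson lemma [4]. The randomized form of that lemma [5, Theorem 3.2.1] also gives a short proof of the duality in [3]. Dvijotham et al. [6] obtained tight certificates from hockey-stick divergences. In differential privacy, the same duality appears as convex conjugacy between trade-off functions and privacy profiles [7]. Saxena et al. [8] recently developed this connection for smoothing. Our mixing argument is borrowed from the one-dimensional extension step of the Hahn–Banach theorem, which goes back to Helly [9]. The same comparison of slopes underlies the existence of supporting lines to convex functions.

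**Worst-Case Perturbations** Sliding intervals is the standard proof of Wintner's theorem on convolutions of symmetric unimodal functions [10]. Multivariate versions are due to Anderson [11], Marshall and Olkin [12], and Eaton and Perlman [13]. The last work treats reflection groups and is the closest to Section 4, where we apply the idea to the minimum of two densities instead of their product. Yang et al. [14] use level sets to compute smoothing certificates. Awan and Dong [15] find the worst $\ell_1$ shift for i.i.d. symmetric log-concave noise. The plan of enlarging coordinates and merging them in pairs is already in [3]; we replace the proofs of these two steps.

## 3 Black-box Certification by Mixing Two Classifiers

### 3.1 Background

**Smoothed Classifiers** Fix a point $x_0\in\mathbb R^d$, a nonempty set $\mathcal B\subseteq\mathbb R^d$ of perturbations, and a smoothing distribution $\pi_0$. Let $\pi_\delta$ be the translate of $\pi_0$ by $\delta$. Let $\mathcal F_{[0,1]}$ be the set of measurable maps $\mathbb R^d\to[0,1]$, and write
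$$P_\delta f=\mathbb E_{z\sim\pi_\delta}[f(x_0+z)].$$
As in [3], the symbols $\pi_0,\pi_\delta$ also denote densities. If there is no Lebesgue density, Theorem 1 and its proof remain valid with the densities and $dz$ taken relative to the measure $\pi_0+\pi_\delta$.

**The Certification Problem** A given classifier $f^\sharp$ lies in a class $\mathcal F\subseteq\mathcal F_{[0,1]}$ and has smoothed value $p=P_0f^\sharp$. Call $f\in\mathcal F$ *feasible* if $P_0f=p$. The best certificate based on this information is
$$\mathcal L_{\pi_0}(\mathcal F,\mathcal B)=\inf\{P_\delta f:\ \delta\in\mathcal B,\ f\text{ feasible}\}.\tag{1}$$
The Lagrangian and the discrepancy are
$$L(f,\delta,\lambda)=P_\delta f-\lambda(P_0f-p),\qquad \mathbb D_{\mathcal F}(\lambda\pi_0\Vert\pi_\delta)=\sup_{f\in\mathcal F}\{\lambda P_0f-P_\delta f\}.$$

### 3.2 The Dual Bound

**Theorem 1** ([3, Theorem 1]).

I) **(Dual form)** For every $\mathcal F$ and $\mathcal B$ as above,
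$$\mathcal L_{\pi_0}(\mathcal F,\mathcal B)\ \ge\ \sup_{\lambda\ge0}\ \inf_{f\in\mathcal F,\,\delta\in\mathcal B}L(f,\delta,\lambda)\ =\ \sup_{\lambda\ge0}\Big\{\lambda p-\sup_{\delta\in\mathcal B}\mathbb D_{\mathcal F}(\lambda\pi_0\Vert\pi_\delta)\Big\}.\tag{2}$$

II) For every $\lambda\ge0$,
$$\mathbb D_{\mathcal F_{[0,1]}}(\lambda\pi_0\Vert\pi_\delta)=\int(\lambda\pi_0(z)-\pi_\delta(z))_+\,dz.$$
This number lies in $[0,\lambda]$. At $\lambda=1$ it is the total variation distance between $\pi_0$ and $\pi_\delta$.

III) **(Strong duality)** Let $\mathcal F=\mathcal F_{[0,1]}$. Suppose that one $\delta^*\in\mathcal B$ minimizes $\inf_{f\in\mathcal F}L(f,\delta,\lambda)$ over $\delta\in\mathcal B$ for every $\lambda\ge0$. Then equality holds in Eq. 2. The supremum over $\lambda$ is attained if $p<1$.

**Remark** The statement in [3] is written with minima and maxima. Under the hypotheses of III these are all attained, with one exception: at $p=1$ the maximum over $\lambda$ need not exist. The perturbation $\delta^*$ is independent of $\lambda$, as it is in the proof in [3], and III is false without this requirement. Appendix A.3 verifies these points.

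The proof of Theorem 1 is in Appendix A.1.

### 3.3 Comparison Between the Proofs

We know of three earlier routes to part III.

| Route | Steps needed to obtain the multiplier |
|---|---|
| Separation [3] | Build two sets, prove them convex and disjoint, invoke a separation theorem, and exclude a vertical hyperplane. |
| Neyman–Pearson [4, 5] | Form the likelihood ratio, take a quantile of its distribution, randomize on ties, and prove the resulting test optimal. |
| Conjugacy [7, 8] | Define the optimal value at every level $p$, prove it convex and monotone, and invoke a supporting-line or biconjugation theorem. |
| Appendix A.1 | Take an infimum of nonnegative ratios and check it with one mixture. |

The Neyman–Pearson proof is also short, and unlike ours it exhibits a worst classifier. Our gain over it lies mainly in what the proof needs. For $p<1$, we use only the linearity and positivity of expectation, with no densities, quantiles or ties. The same lines therefore prove III, for $p<1$, for every convex class $\mathcal F\subseteq\mathcal F_{[0,1]}$ containing the constants $0$ and $1$. This includes classes with a prescribed Lipschitz bound, in which threshold tests are not available.

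## 4 Finding the Worst Perturbation with Sliding Intervals

### 4.1 The Overlap and the Distribution Family

By part II and the identity $(a-b)_+=a-\min(a,b)$,
$$\mathbb D_{\mathcal F_{[0,1]}}(\lambda\pi_0\Vert\pi_\delta)=\lambda-M_\lambda(\delta),\qquad M_\lambda(\delta):=\int\min\{\lambda\pi_0(z),\pi_\delta(z)\}\,dz.\tag{3}$$
A worst perturbation is thus one that minimizes the overlap $M_\lambda$.

Call $g:\mathbb R^d\to[0,\infty]$ *symmetric decreasing along* $e\ne0$ if, for each $y\perp e$, the value $g(y+te)$ is a nonincreasing function of $|t|$.

**Lemma 1.** If a Lebesgue density $\pi_0$ is symmetric decreasing along $e$, then so is $M_\lambda$ for every $\lambda>0$.

We apply the lemma to the family
$$\pi_0(z)\propto\|z\|_m^{-k}\exp\big(-\|z\|_n^q/b\big),\qquad m,n\in[1,\infty],\quad q,b>0,\quad 0\le k<d.\tag{4}$$
The condition $k<d$ is exactly what makes this function integrable. The $\ell_1$, $\ell_2$ and mixed-norm distributions of [3] have $(m,n,q)=(1,1,1)$, $(2,2,2)$ and $(\infty,2,2)$, respectively.

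### 4.2 $\ell_1$ and $\ell_2$ Regions

**Theorem 2** (cf. [3, Theorem 2]). Let $\pi_0$ be as in Eq. 4. Suppose either that $\mathcal B=\{\|\delta\|_1\le r\}$, or that $\mathcal B=\{\|\delta\|_2\le r\}$ and $m=n=2$. Then $\delta^*=(r,0,\dots,0)$ maximizes $\mathbb D_{\mathcal F_{[0,1]}}(\lambda\pi_0\Vert\pi_\delta)$ over $\mathcal B$ for every $\lambda\ge0$.

### 4.3 $\ell_\infty$ Region

**Theorem 3** (cf. [3, Theorem 3]). Let $\pi_0$ be as in Eq. 4 and $\mathcal B=\{\|\delta\|_\infty\le r\}$. Then $\delta^*=(r,\dots,r)$ maximizes $\mathbb D_{\mathcal F_{[0,1]}}(\lambda\pi_0\Vert\pi_\delta)$ over $\mathcal B$ for every $\lambda\ge0$.

Appendix A.2 proves the lemma and both theorems. They supply the hypothesis of Theorem 1(III), so in each of these settings
$$\mathcal L_{\pi_0}(\mathcal F_{[0,1]},\mathcal B)=\sup_{\lambda\ge0}\Big\{\lambda p-\int(\lambda\pi_0-\pi_{\delta^*})_+\,dz\Big\}.$$

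## 5 Conclusion

The tightness of the certificates in [3] follows from two elementary facts. Classifiers on opposite sides of the constraint have a feasible mixture, which gives the optimal multiplier. The overlap of two intervals is nonincreasing in the distance between their centers, which gives the worst perturbation.

## Broader Impact

Shorter proofs make robustness guarantees easier to audit. This paper changes no certification algorithm or certified radius, and reports no experiments.

## References

[1] M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, and S. Jana. Certified robustness to adversarial examples with differential privacy. arXiv:1802.03471, 2018.

[2] J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

[3] D. Zhang, M. Ye, C. Gong, Z. Zhu, and Q. Liu. Black-box certification with randomized smoothing: A functional optimization based framework. *NeurIPS*, 2020. arXiv:2002.09169.

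[4] J. Neyman and E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Phil. Trans. R. Soc. A*, 231, 1933.

[5] E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*, 3rd edition. Springer, 2005.

[6] K. Dvijotham et al. A framework for robustness certification of smoothed classifiers using f-divergences. *ICLR*, 2020.

[7] J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 84, 2022.

[8] A. Saxena, J. Schuchardt, Y. Scholten, and S. Günnemann. Provable robustness against backdoor attacks via the primal-dual perspective on differential privacy. arXiv:2605.21780, 2026.

[9] E. Helly. Über lineare Funktionaloperationen. *Sitzungsber. Akad. Wiss. Wien*, 121, 1912.

[10] A. Wintner. *Asymptotic Distributions and Infinite Convolutions*. Edwards Brothers, 1938.

[11] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6, 1955.

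[12] A. W. Marshall and I. Olkin. Majorization in multivariate distributions. *Ann. Statist.*, 2, 1974.

[13] M. L. Eaton and M. D. Perlman. Reflection groups, generalized Schur functions, and the geometry of majorization. *Ann. Probab.*, 5, 1977.

[14] G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, and J. Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

[15] J. Awan and J. Dong. Log-concave and multivariate canonical noise distributions for differential privacy. arXiv:2206.04572, 2022.

## A Proofs

### A.1 Proof for Theorem 1

#### A.1.1 Proof for (I) and (II)

For feasible $f$ we have $L(f,\delta,\lambda)=P_\delta f$. Dropping feasibility can only lower the infimum, which gives the inequality in Eq. 2. The equality holds because $\inf_fL(f,\delta,\lambda)=\lambda p-\mathbb D_{\mathcal F}(\lambda\pi_0\Vert\pi_\delta)$ by definition.

For $0\le f\le1$,
$$\lambda P_0f-P_\delta f=\int f(x_0+z)\,(\lambda\pi_0-\pi_\delta)(z)\,dz\le\int(\lambda\pi_0-\pi_\delta)_+\,dz,$$
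with equality for $f(x_0+z)=\mathbf 1\{\lambda\pi_0(z)>\pi_\delta(z)\}$. The last integrand lies between $0$ and $\lambda\pi_0$. At $\lambda=1$ its integral is $\frac12\int|\pi_0-\pi_\delta|\,dz$, since $\pi_0-\pi_\delta$ integrates to zero. ∎

#### A.1.2 Proof for (III)

Write $P=P_0$, $Q=P_{\delta^*}$ and $V=\inf\{Qf: f\text{ feasible}\}$. Then $V\ge\mathcal L_{\pi_0}(\mathcal F,\mathcal B)$. By part I and the hypothesis on $\delta^*$, it suffices to show
$$\sup_{\lambda\ge0}\ \inf_{f\in\mathcal F}\ \{Qf-\lambda(Pf-p)\}\ \ge\ V.\tag{5}$$

Suppose $p<1$, and set
$$\lambda^*=\inf\Big\{\frac{Qh-V}{Ph-p}:\ h\in\mathcal F,\ Ph>p\Big\}.$$
The set is nonempty because $h\equiv1$ qualifies. Each ratio is nonnegative because $(p/Ph)\,h$ is feasible and at most $h$. Hence $0\le\lambda^*<\infty$.

We claim that $Qf-V\ge\lambda^*(Pf-p)$ for all $f\in\mathcal F$. For $Pf>p$ this is the definition of $\lambda^*$, and for $Pf=p$ it is the definition of $V$. For $Pf<p$, take any $h$ with $Ph>p$. The mixture of $f$ and $h$ with weights proportional to $Ph-p$ and $p-Pf$ is feasible, so
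$$(Ph-p)(Qf-V)+(p-Pf)(Qh-V)\ge0,\qquad\text{that is,}\qquad\frac{V-Qf}{p-Pf}\le\frac{Qh-V}{Ph-p}.$$
Taking the infimum over $h$ proves the claim. Thus Eq. 5 holds, and $\lambda^*$ attains the supremum.

If $p=1$, the classifier $f(x_0+z)=\mathbf 1\{\pi_0(z)>0\}$ is feasible. By part II, the infimum in Eq. 5 equals $\int\min\{\lambda\pi_0,\pi_{\delta^*}\}\,dz$. As $\lambda\to\infty$, this increases to $Qf\ge V$ by monotone convergence. ∎

### A.2 Proof for Theorems 2 and 3

#### A.2.1 Proof for Lemma 1

Normalize $\|e\|_2=1$ and fix $w\perp e$. For $y\perp e$ and $a>0$, the sets
$$I_{y,a}=\{t:\lambda\pi_0(y+te)>a\},\qquad J_{y,a}=\{t:\pi_0(y-w+te)>a\}$$
are intervals centered at $0$, possibly empty or unbounded. Since $\min(u,v)=\int_0^\infty\mathbf 1\{u>a\}\mathbf 1\{v>a\}\,da$, Tonelli's theorem gives
$$M_\lambda(w+se)=\int_{e^\perp}\int_0^\infty\big|I_{y,a}\cap(J_{y,a}+s)\big|\,da\,dy.$$
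If the two intervals have half-lengths $\alpha,\beta\in[0,\infty]$, the integrand is $\min\{2\alpha,\,2\beta,\,(\alpha+\beta-|s|)_+\}$. This is a nonincreasing function of $|s|$. ∎

#### A.2.2 Proof for the $\ell_\infty$, $\ell_2$ and $\ell_1$ cases

At $\lambda=0$ the discrepancy vanishes for all $\delta$. For $\lambda>0$, by Eq. 3, we must show that $M_\lambda(\delta)\ge M_\lambda(\delta^*)$ on $\mathcal B$.

Let $e$ be a coordinate vector $e_i$, or a difference $e_1-e_j$ with $j\ne1$. Reflection in $e^\perp$ changes one sign or swaps two coordinates, so it preserves every $\ell_m$ norm. For $y\perp e$, the convex function $t\mapsto\|y+te\|_m$ is therefore even, and hence nondecreasing in $|t|$. The same holds for $\ell_n$. So the density in Eq. 4 is symmetric decreasing along $e$, and by Lemma 1 so is $M_\lambda$.

**The $\ell_\infty$ case.** The directions $e_i$ show that $M_\lambda(\delta)$ depends only on $|\delta_1|,\dots,|\delta_d|$ and is nonincreasing in each. Its minimum on the cube is therefore attained at $(r,\dots,r)$.

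**The $\ell_2$ case.** When $m=n=2$, rotation invariance gives $M_\lambda(\delta)=M_\lambda(\|\delta\|_2e_1)\ge M_\lambda(re_1)$.

**The $\ell_1$ case.** We may assume that all $\delta_i\ge0$. Replacing $(\delta_1,\delta_j)$ by $(\delta_1+\delta_j,0)$ moves $\delta$ parallel to $e_1-e_j$. Its coefficient along that vector changes from $(\delta_1-\delta_j)/2$ to $(\delta_1+\delta_j)/2$, which is no smaller in absolute value. Hence $M_\lambda$ does not increase. Doing this for $j=2,\dots,d$ gives
$$M_\lambda(\delta)\ge M_\lambda(\|\delta\|_1e_1)\ge M_\lambda(re_1).\qquad∎$$

### A.3 Proof for the Remark in Section 3.2

Nothing in this subsection is used in the proofs above.

**Attainment.** Assume the hypotheses of III. In the dual problem, the extrema over $f$, $\delta$ and (for $p<1$) $\lambda$ are attained by the indicator in A.1.1, by $\delta^*$ and by $\lambda^*$. In the primal problem, A.1.2 shows that $\mathcal L_{\pi_0}(\mathcal F,\mathcal B)=V$. This infimum is attained because the feasible set is weak-$*$ compact in $L^\infty(\pi_0+\pi_{\delta^*})$, after translating by $x_0$, and $Q$ is weak-$*$ continuous.

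**The exception at $p=1$.** Take Gaussian noise, $\mathcal B=\{\delta\}$ with $\delta\ne0$, and $p=1$. Every feasible classifier equals $1$ almost everywhere, so the value of Eq. 1 is $1$. The ratio $\pi_\delta/\pi_0$ exceeds any given $\lambda$ on a half-space, so the dual objective $M_\lambda(\delta)$ is less than $1$ for every $\lambda$.

**The need for a common $\delta^*$.** Take $d=1$, $\mathcal B=\{-1,1\}$ and $p=7/9$. Let $\pi_0$ equal $2/3$ on $[0,1)$ and $1/3$ on $[1,2)$; recentering it changes nothing below. For each $\lambda$ some perturbation is worst, since $\mathcal B$ is finite. We have $\inf_fL(f,\delta,\lambda)=M_\lambda(\delta)-2\lambda/9$, where
$$M_\lambda(1)=\tfrac13\min(\lambda,2),\qquad M_\lambda(-1)=\tfrac13\min(2\lambda,1).$$
Apply part I to each perturbation separately, with $\lambda=2$ and $\lambda=1/2$ respectively. This gives $\mathcal L_{\pi_0}(\mathcal F_{[0,1]},\mathcal B)\ge2/9$. The dual value in Eq. 2 is only
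$$\max_{\lambda\ge0}\big\{\tfrac13\min(\lambda,1)-\tfrac29\lambda\big\}=\tfrac19.\qquad∎$$
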